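\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\CRPS}{CRPS}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\re}{Re}

\title{The Continuous Ranked Probability Score of a Mixture of Two Generalized Beta-Prime Distributions:\\ Sharp Limits on Closed Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LeDuc recently expressed the Continuous Ranked Probability Score of a generalized Beta-prime distribution through ${}_2F_1$ and ${}_3F_2$. We determine how far such formulas extend to a mixture of two of these distributions with finite scores and powers $p_1,p_2$, regarding the score as a function of one scale parameter. If $p_1/p_2$ is irrational, the score satisfies no algebraic differential equation. If $p_1/p_2=n_1/n_2$ in lowest terms, it can be written by quadratures when the shape parameters $\alpha,\beta$ of one component have an integer sum, and in a short list of exceptional cases. In all other rational cases a hypergeometric equation of an explicit order $N$ between $n_1+n_2-2$ and $n_1+n_2$ suffices, and for $N\ge3$ no finite combination of linear equations of lower order does. The Singh-Maddala, Dagum and log-logistic cases are worked out.
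\end{abstract}

\section{Introduction}

A probabilistic forecast with distribution function $F$ is often judged against an observation $y$ by its Continuous Ranked Probability Score (CRPS, \cite{GR}),
\begin{equation}\label{eq:def}
\CRPS(F|y)=\int_\R\big(F(x)-H(x-y)\big)^2\dd x,
\end{equation}
where $H$ is the Heaviside function. Fitting a model by this score means evaluating it at many parameter values, so exact formulas are sought after. Many are collected in \cite{JKL}.

Predictive distributions are frequently mixtures, for instance after Bayesian model averaging. The CRPS of a normal mixture has a closed form \cite{Grimit}, while for other mixtures the integral is computed numerically (e.g.\ \cite{BL}). A closely related quantity is the expected score of one distribution when the observation is drawn from another. For two generalized Pareto distributions it was reduced to Euler integrals in \cite{TFNF}.

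The generalized Beta-prime distribution has density
\begin{equation}\label{eq:pdf}
\frac{p}{qB(\alpha,\beta)}\,\frac{(x/q)^{\alpha p-1}}{(1+(x/q)^p)^{\alpha+\beta}},\qquad x>0,
\end{equation}
with positive shapes $\alpha,\beta$, power $p$ and scale $q$. It contains the Singh-Maddala ($\alpha=1$), Dagum ($\beta=1$) and log-logistic ($\alpha=\beta=1$) distributions, and its CRPS is finite exactly when $\beta p>1/2$. Assuming a finite mean, LeDuc \cite{LeDuc} wrote this CRPS in terms of the incomplete Beta function, ${}_2F_1$ and ${}_3F_2$, extending the log-logistic formula of \cite{TMZN}.

In this work we determine how far that result extends to two-component mixtures and to expected scores. We allow a formula to contain any constants, elementary functions, integrations and hypergeometric functions, nested to any depth. The constants and the parameters of the hypergeometric functions may not depend on the scale being varied. For all parameters with finite score, we find the least $k\ge1$ for which equations of the order of ${}_{k+1}F_k$ suffice. The answer is governed by the arithmetic of the two powers:
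\begin{itemize}
\item For equal powers, Gauss's equation always suffices.
\item For two Singh-Maddala components with $\beta=3/2$ and powers $3$ and $2$, even ${}_3F_2$ is not enough. Every value of $k$ occurs for some Singh-Maddala mixture.
\item For an irrational ratio of powers no $k$ suffices, even for log-logistic components.
\end{itemize}
The lower bounds also allow nonlinear differential equations. We know of no earlier bounds of this kind for a scoring rule.

Our tools come from differential algebra. For irrational ratios we use the form of H\"older's argument given by Hardouin and Singer \cite{HS}; see \cite{Ishizaki} for an earlier result on $q$-difference equations with rational coefficients. The work here is to extract such an equation from the score, and to treat a right-hand side that need not be rational. For rational ratios we use the theory of Beukers and Heckman \cite{BH} and the known list of algebraic Lauricella functions \cite{Sasaki,CW}. The use of the Galois group to rule out equations of lower order follows Singer \cite{Singer}, and towers of bounded transcendence degree appear in work of Nishioka \cite{Nishioka}.

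\section{The CRPS of a Generalized Beta-Prime Mixture}

Let $F_i$, $i=1,2$, have parameters $(\alpha_i,\beta_i,p_i,q_i)$ with $\beta_ip_i>1/2$. Expanding the square in Eq.~\eqref{eq:def} gives, for $0<w<1$,
\begin{equation}\label{eq:mix}
\CRPS\big(wF_1+(1-w)F_2\,|\,y\big)=w\CRPS(F_1|y)+(1-w)\CRPS(F_2|y)-w(1-w)D,
\end{equation}
where $D=\int_0^\infty(F_1-F_2)^2\dd x$ is the Cram\'er distance. If $Y\sim F_2$ has finite mean, then also
\begin{equation}\label{eq:exp}
\E\big[\CRPS(F_1|Y)\big]=D+\int_0^\infty F_2(1-F_2)\dd x .
\end{equation}
We put $q_2=q_1e^\tau$, hold everything else fixed, and regard these quantities as functions of $\tau$.

To state a lower bound we must say what a formula is. Write $\C\langle f\rangle$ for the field generated by a meromorphic function $f$ and its derivatives.

\begin{definition}
For $k\ge1$, a \emph{$k$-tower} is a chain of differential fields $\C=K_0\subset K_1\subset\dots\subset K_m$ with $\trdeg(K_j/K_{j-1})\le k$ for all $j$. The \emph{order} $\ord f$ is the least $k\ge1$ such that the differential field $\C\langle f\rangle$ embeds over $\C$ in the last field of a $k$-tower. If there is no such $k$, then $\ord f=\infty$.
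\end{definition}

Thus $\ord f<\infty$ exactly when $f$ is \emph{differentially algebraic}, that is, when a nonzero polynomial in $f,f',f'',\dots$ vanishes identically. The order is unchanged by analytic continuation and by affine changes of variable. By \emph{quadratures} we mean arithmetic operations, algebraic functions, differentiation, integration and exponentiation.

\begin{lemma}\label{lem:closure}
The functions of order at most $k$ are closed under quadratures, under solving linear differential equations of order at most $k+1$, and under $f\mapsto{}_{j+1}F_j(\mathbf a;\mathbf b;f)$ for $j\le k$ and constant $\mathbf a,\mathbf b$.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_l$ have order at most $k$, and suppose $\C\langle f_1,\dots,f_l,u\rangle$ has transcendence degree at most $k$ over $\C\langle f_1,\dots,f_l\rangle$. Two extensions of a differential field embed in a common one. So we may place $u$ and towers for all the $f_i$ in one field, adjoin the steps of these towers in succession, and then adjoin $u$. This shows $\ord u\le k$, and covers quadratures.

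If $u\ne0$ solves a homogeneous linear equation of order at most $k+1$, then $u'/u$ solves a Riccati equation of order at most $k$, and $u$ follows by quadratures. Inhomogeneous equations follow by variation of constants. Finally, ${}_{j+1}F_j(\mathbf a;\mathbf b;f)$ solves a linear equation of order at most $j+1$ over $\C\langle f\rangle$.
\end{proof}

In particular, anything assembled from the incomplete Beta function, ${}_2F_1$ and ${}_3F_2$ with constant parameters has order at most $2$.

Put $\lambda_i=\alpha_i+\beta_i$. When $p_1/p_2$ is rational, write $p_1=n_1p$ and $p_2=n_2p$ with coprime positive integers $n_1,n_2$, and set
\begin{equation}\label{eq:xieta}
\xi=n_1\alpha_1+n_2\alpha_2+\frac1p,\qquad \eta=n_1\beta_1+n_2\beta_2-\frac1p .
\end{equation}
Let $W$ be the list obtained by deleting the integers from
\[
\big(\underbrace{\lambda_1,\dots,\lambda_1}_{n_1},\underbrace{\lambda_2,\dots,\lambda_2}_{n_2},-\xi,-\eta\big).
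\]
Its sum is an integer. Call $W$ \emph{exceptional} if, modulo $1$ and up to reordering, it is
\[
\pm\big(\tfrac16,\tfrac16,\tfrac16,\tfrac16,\tfrac13\big)\qquad\text{or}\qquad\pm\big(\tfrac16,\tfrac16,\tfrac16,\tfrac16,\tfrac16,\tfrac16\big).
\]
Finally, let
\[
N=n_1+n_2-\mathbf 1_{\{\xi\in\Z\}}-\mathbf 1_{\{\eta\in\Z\}} .
\]

\begin{theorem}\label{thm:main}
Suppose $\beta_ip_i>1/2$ for $i=1,2$. Let $f(\tau)$ be the mixture score \eqref{eq:mix} for some $0<w<1$ and $y\in\R$, or the distance $D$, or, if $\beta_2p_2>1$, the expected score \eqref{eq:exp}.
\begin{enumerate}
\item[(a)] If $p_1/p_2$ is irrational, then $\ord f=\infty$.
\item[(b)] Let $p_1/p_2$ be rational. If $\lambda_1\in\Z$, or $\lambda_2\in\Z$, or $W$ is exceptional, then $f$ is obtained from constants by quadratures, and so $\ord f=1$.
\item[(c)] In every other case, $f$ is obtained by quadratures from the solutions of one hypergeometric equation of order $N$ (none is needed if $N=0$), and
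\[
\ord f=\max(1,N-1).
\]
\end{enumerate}
\end{theorem}

The proof takes the rest of this section. Throughout, $e(x)=\exp(2\pi ix)$, and $\{x\}$ is the fractional part of $x$.

\subsection{Reduction to a Mellin-Barnes Integral}

Define the positive numbers
\[
a_1=\alpha_1+\frac1{2p_1},\quad b_1=\beta_1-\frac1{2p_1},\quad a_2=\beta_2-\frac1{2p_2},\quad b_2=\alpha_2+\frac1{2p_2},
\]
so that $a_i+b_i=\lambda_i$, and let
\[
\Phi(z)=\prod_{i=1}^2\Gamma\Big(a_i+\frac z{p_i}\Big)\Gamma\Big(b_i-\frac z{p_i}\Big),\qquad
\M[\Psi](\tau)=\frac1{2\pi i}\int_{\re z=\varepsilon}\Psi(z)e^{-z\tau}\dd z .
\]
Here $\varepsilon>0$ is sufficiently small. By Stirling's formula, all the functions to which we apply $\M$ decay exponentially as $|\operatorname{Im}z|\to\infty$, uniformly in vertical strips. This justifies moving contours and differentiating under the integral.

\begin{lemma}\label{lem:mellin}
The cross term $J=\int_0^\infty(1-F_1)(1-F_2)\dd x$ is given by
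\begin{equation}\label{eq:J}
J=\frac{\sqrt{q_1q_2}}{\Gamma(\alpha_1)\Gamma(\beta_1)\Gamma(\alpha_2)\Gamma(\beta_2)}\;\M\!\left[\frac{\Phi(z)}{\frac14-z^2}\right](\tau).
\end{equation}
Each of $f$ and $h=\M[\Phi]$ is obtained from the other by quadratures. In particular $\ord f=\ord h$.
\end{lemma}

\begin{proof}
For $0<\re z<\beta_ip_i$, integration by parts and the Beta integral give
\begin{equation}\label{eq:mt}
\int_0^\infty x^{z-1}(1-F_i(x))\dd x=\frac{q_i^z\,\Gamma(\alpha_i+z/p_i)\Gamma(\beta_i-z/p_i)}{z\,\Gamma(\alpha_i)\Gamma(\beta_i)} .
\end{equation}
Parseval's formula, with the first transform taken at $\frac12+z$ and the second at $\frac12-z$, yields Eq.~\eqref{eq:J}. Hence $(\frac14-\partial_\tau^2)(e^{-\tau/2}J)$ is a nonzero constant multiple of $h$. Equations with constant coefficients are solvable by quadratures, so each of $J$ and $h$ is obtained from the other in this way.

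Next, $D+2J$ is a linear combination of $1$ and $e^\tau$, and the last term of Eq.~\eqref{eq:exp} is a multiple of $e^\tau$. Finally $\CRPS(F_2|y)=q_2\,C(y/q_2)$, where $C$ is the score at unit scale. The function $C$ is affine on $(-\infty,0]$, and on $(0,\infty)$ its second derivative is twice the density \eqref{eq:pdf}. So this term is obtained from constants by quadratures.
\end{proof}

\subsection{Irrational Ratios}

We begin with a criterion for power series, with the derivation $\theta=x\,\mathrm d/\mathrm dx$. The algebraic middle step of its proof is the standard one (cf.\ \cite{HS}).

\begin{lemma}\label{lem:holder}
Let $n_0\ge1$ be an integer. Let $\psi$ be holomorphic and of polynomial growth on $\re s\ge n_0-\frac12$, with $\psi(n)\sim cn^\delta$ for some $c\ne0$ and $\delta\in\R$. Let $|\omega|=1$, with $\omega$ not a root of unity, and let $\zeta\ne0$ satisfy $\zeta\omega^n\ne1$ for all $n\ge n_0$. Then the formal series
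\[
T(x)=\sum_{n\ge n_0}\frac{\psi(n)}{1-\zeta\omega^n}\,x^n
\]
is not differentially algebraic.
\end{lemma}

\begin{proof}
Let $E(x)=\sum_{n\ge n_0}\psi(n)x^n$, so that $T(x)-\zeta T(\omega x)=E(x)$. Summing residues for $-1<x<0$ gives Lindel\"of's representation \cite{Lindelof}
\[
E(x)=\frac i2\int_{\re s=n_0-1/2}\frac{\psi(s)(-x)^s}{\sin\pi s}\dd s .
\]
The integral converges for $|\arg(-x)|<\pi$, so $E$ continues holomorphically across every point of the unit circle other than $1$. For any nonzero polynomial $P$, the series $P(\theta)E$ has radius of convergence $1$. It is therefore singular at $1$, and at no other point of the circle.

Let $K\subset\C((x))$ be the field of functions that are meromorphic in the unit disc and continue meromorphically across all but finitely many points of the circle. It contains $E$, and it is stable under $\theta$ and under the automorphism $\sigma:x\mapsto\omega x$. The elements fixed by $\sigma$ are the constants.

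Suppose $T$ is differentially algebraic. Take the least $d$ such that $T,\theta T,\dots,\theta^dT$ are algebraically dependent over $K$. Their relations form a prime ideal of height one in $K[Y_0,\dots,Y_d]$, which has a single generator $R$. Let $m\ge1$ be its total degree, and scale $R$ so that some monomial of degree $m$ has coefficient $1$. Extend $\sigma$ to the polynomial ring by
\[
\sigma Y_j=\zeta^{-1}(Y_j-\theta^jE).
\]
This is compatible with substituting $\theta^jT$ for $Y_j$, so $\sigma R$ is also a relation of degree $m$. Comparing terms of degree $m$ shows that $\sigma R=\zeta^{-m}R$, and that the coefficients of these terms are fixed by $\sigma$ and hence constant.

Since $\partial_{Y_j}\sigma=\zeta^{-1}\sigma\partial_{Y_j}$, a suitable partial derivative of $R$ of order $m-1$ has the form $\Lambda=\sum_jc_jY_j-g$, with $g\in K$ and $c_j\in\C$ not all zero, and satisfies $\sigma\Lambda=\zeta^{-1}\Lambda$. With $P(\theta)=\sum_jc_j\theta^j$, this says that
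\begin{equation}\label{eq:cob}
g(x)-\zeta g(\omega x)=P(\theta)E(x).
\end{equation}

Let $\Sigma$ be the set of points of the circle across which $g$ does not continue holomorphically. By Eq.~\eqref{eq:cob}, at least one of $1,\omega$ lies in $\Sigma$, and for $x\ne1$ we have $x\in\Sigma$ if and only if $\omega x\in\Sigma$. So $\Sigma$ contains all positive powers of $\omega$ or all negative powers, and is dense. But $g\in K$ continues holomorphically across some arc, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $r=p_1/p_2$ be irrational, and suppose $h$ is differentially algebraic. The poles of $\Phi$ in the left half-plane are the points $-\nu$ with $\nu$ in one of the progressions
\[
p_1(a_1+n),\qquad p_2(a_2+n),\qquad n=0,1,2,\dots
\]
These share at most one point. If they share $\nu_0$, put $\ell(z)=z+\nu_0$, and otherwise put $\ell=1$. Then $\ell\Phi$ has only simple poles in the left half-plane, and $\M[\ell\Phi]=\ell(-\partial_\tau)h$ is differentially algebraic.

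Moving the contour to the left gives the asymptotic expansion
\[
\M[\ell\Phi](\tau)\sim\hat h=\sum_\nu\operatorname*{Res}_{z=-\nu}(\ell\Phi)\;e^{\nu\tau},\qquad\tau\to-\infty,
\]
and the same argument shows that it can be differentiated term by term. By uniqueness of asymptotic expansions, $\hat h$ satisfies the same polynomial differential equation as $\M[\ell\Phi]$. We view $\hat h$ in the differential field of formal sums $\sum c_\nu e^{\nu\tau}$ with real exponents, finitely many of them below any bound. The differentially algebraic elements form a subfield containing every $e^{\nu\tau}$.

We now separate the two progressions. Any homomorphism $\chi:(\R,+)\to\C^*$, continuous or not, gives a differential automorphism $\sigma_\chi:\sum c_\nu e^{\nu\tau}\mapsto\sum\chi(\nu)c_\nu e^{\nu\tau}$. Since $p_1,p_2$ are linearly independent over $\mathbb Q$ and $\C^*$ is divisible, we may take $\chi(p_1)=\frac12$ and $\chi(p_2)=1$. Then $\chi$ is constant on the second progression. With $x=e^{p_1\tau}$ and $\kappa=\chi(p_1a_1)/\chi(p_2a_2)$, it follows that
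\begin{equation}\label{eq:sep}
e^{-p_1a_1\tau}\left(\hat h-\frac{\sigma_\chi\hat h}{\chi(p_2a_2)}\right)=\sum_{n\ge0}(1-\kappa2^{-n})\,c_nx^n
\end{equation}
is differentially algebraic, where $c_n$ is the residue of $\ell\Phi$ at $-p_1(a_1+n)$.

Put $\gamma=a_2-ra_1$. The number $\gamma-rn$ is an integer for at most one $n$, so for all large $n$
\[
c_n=p_1\frac{(-1)^n}{n!}\,\ell\big(-p_1(a_1+n)\big)\,\Gamma(\lambda_1+n)\,\Gamma(\gamma-rn)\,\Gamma(\lambda_2-\gamma+rn).
\]
With $\zeta=e(-\gamma)$ and $\omega=e(r)$, the reflection formula reads
\[
\Gamma(\gamma-rn)=\frac{2\pi i\,e^{-i\pi(\gamma-rn)}}{\Gamma(1-\gamma+rn)\,(1-\zeta\omega^n)} .
\]
Drop finitely many terms of Eq.~\eqref{eq:sep}, rescale $x$, and divide by a constant. These operations preserve differential algebraicity, and they produce the series $T$ of Lemma \ref{lem:holder} with
\[
\psi(s)=(1-\kappa2^{-s})\,\ell\big(-p_1(a_1+s)\big)\,\frac{\Gamma(\lambda_1+s)}{\Gamma(1+s)}\,\frac{\Gamma(\lambda_2-\gamma+rs)}{\Gamma(1-\gamma+rs)} .
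\]
By Stirling's formula, $\psi$ meets the hypotheses of that lemma when $n_0$ is large. This is a contradiction.
\end{proof}

\subsection{Rational Ratios: Reduction to a Hypergeometric Equation}

Now let $p_i=n_ip$. Substitute $z=pn_1n_2s$, and regard $h$ as a function of $t=pn_1n_2\tau$. By Gauss's multiplication formula, $h$ is a nonzero constant multiple of $\M[\Phi_*](t)$, where
\[
\Phi_*(s)=\prod_{u\in U}\Gamma(u+s)\prod_{v\in V}\Gamma(v-s).
\]
The list $U$ consists of the numbers $(a_1+j)/n_2$ for $0\le j<n_2$ and $(a_2+j)/n_1$ for $0\le j<n_1$. The list $V$ is formed in the same way from $b_1,b_2$. The next lemma is an explicit version of the cancellation of hypergeometric parameters (cf.\ \cite[Ch.~3]{Katz}).

\begin{lemma}\label{lem:cancel}
Remove from $U$ and $V$ any $c$ disjoint pairs $(u,v)$ with $u+v\in\Z$, leaving lists $U',V'$ of length $m$. Then $h$ is obtained by quadratures from translates of solutions of
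\begin{equation}\label{eq:hyp}
\prod_{u\in U'}(\partial_t-u)\,g=(-1)^me^t\prod_{v\in V'}(\partial_t+v)\,g .
\end{equation}
If $m\ge1$, this equation has a nonzero solution $g$ with $\ord g\le\ord h$.
\end{lemma}

\begin{proof}
If $u+v$ is a positive integer, $\Gamma(u+s)\Gamma(v-s)$ is a nonzero polynomial divided by $\sin\pi(u+s)$. Hence $\Phi_*=P\Psi/Z$, where $P$ is a nonzero polynomial, $Z$ is a product of $c$ such sines, and
\[
\Psi(s)=\prod_{U'}\Gamma(u+s)\prod_{V'}\Gamma(v-s).
\]
We have $Z(s+1)=(-1)^cZ(s)$ and
\begin{equation}\label{eq:rec}
\Psi(s)\prod_{U'}(u+s)=\Psi(s+1)\prod_{V'}(v-s-1).
\end{equation}
Let $g_1=\M[\Psi/Z]$. Using Eq.~\eqref{eq:rec} and moving the contour by one unit, we find that
\[
\prod_{U'}(\partial_t-u)\,g_1-(-1)^{m+c}e^t\prod_{V'}(\partial_t+v)\,g_1
\]
is a finite sum of residues, and so a linear combination of terms $t^je^{\nu t}$. The homogeneous equation is Eq.~\eqref{eq:hyp} with $t$ translated by $i\pi c$. Since $\M[\Phi_*]=P(-\partial_t)g_1$, variation of constants proves the first claim. For $m=0$ one simply divides by $1-(-1)^ce^t$.

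For $m\ge1$, let $g=\M[\Psi]$, which is nonzero by Fourier inversion. The function $\Psi(s)\prod_{V'}(v-s)$ has no poles for $\varepsilon\le\re s\le1+\varepsilon$, so the same computation shows that $g$ solves Eq.~\eqref{eq:hyp}. The integral for $h$ converges for $|\operatorname{Im}t|<\pi(m+c)$. Expanding $Z$ in exponentials therefore shows that $P(-\partial_t)g=\M[Z\Phi_*]$ is a linear combination of the functions $h(t+i\pi j)$, $|j|\le c$. Thus $g$ is obtained from translates of $h$ by quadratures.
\end{proof}

In the variable $(-1)^me^t$, Eq.~\eqref{eq:hyp} is the hypergeometric equation of order $m$.

Suppose first that $\lambda_1\in\Z$. Then all the entries coming from $a_1$ and $b_1$ can be removed in pairs. What remains of $\Psi$ is a multiple of $\Gamma(a_2+n_1s)\Gamma(b_2-n_1s)$, so by the Beta integral $g$ is a multiple of the case $\omega=1$ of
\[
e^{a_2t/n_1}\big(1+\omega e^{t/n_1}\big)^{-\lambda_2},\qquad\omega^{n_1}=1 .
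\]
Eq.~\eqref{eq:hyp} is invariant under $t\mapsto t+2\pi i$, so all $n_1$ of these functions solve it on $\re t<0$. They blow up at different points, so they form a basis. Lemma \ref{lem:cancel} now proves Theorem \ref{thm:main}(b) for $\lambda_1\in\Z$, and the case $\lambda_2\in\Z$ is the same.

From now on assume $\lambda_1,\lambda_2\notin\Z$, so that $W$ has $N+2$ entries. With $A_i=e(a_i)$ and $B_i=e(-b_i)$, put
\begin{equation}\label{eq:rho}
\rho(X)=\frac{\prod_U(X-e(u))}{\prod_V(X-e(-v))}=\frac{(X^{n_2}-A_1)(X^{n_1}-A_2)}{(X^{n_2}-B_1)(X^{n_1}-B_2)} .
\end{equation}
Since $\xi=n_1a_1+n_2b_2$ and $\eta=n_1b_1+n_2a_2$, we have
\begin{equation}\label{eq:inv}
A_i/B_i=e(\lambda_i)\ne1,\qquad A_1^{n_1}/B_2^{n_2}=e(\xi),\qquad A_2^{n_2}/B_1^{n_1}=e(\eta).
\end{equation}
As $n_1,n_2$ are coprime, $X^{n_2}-A_1$ and $X^{n_1}-B_2$ share one root if $\xi\in\Z$ and none otherwise. The same holds for $X^{n_1}-A_2$ and $X^{n_2}-B_1$, with $\eta$ in place of $\xi$. No other cancellation is possible, so $\rho$ has degree $N$. Removing all possible pairs therefore gives an equation \eqref{eq:hyp} of order $N$, and Lemmas \ref{lem:closure} and \ref{lem:cancel} give
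\begin{equation}\label{eq:upper}
\ord h\le\max(1,N-1).
\end{equation}

\subsection{Rational Ratios: The Lower Bound}

It remains to treat $N\ge3$. The monodromy group $\HH(\rho)$ of the equation of order $N$ is generated by the companion matrices of the reduced numerator and denominator of $\rho$ \cite[\S3]{BH}. Its Zariski closure is the differential Galois group over $\C(e^t)$ \cite{vdPS}. A \emph{scalar shift} multiplies all zeros and poles of $\rho$ by one constant, which corresponds to multiplying the solutions by some $e^{\nu t}$. We use the following published facts.

\begin{enumerate}
\item[(F1)] \cite[Thm.~4.8]{BH} The group $\HH(\rho)$ is finite if and only if the zeros and poles of $\rho$ are roots of unity, and the zeros and poles of every Galois conjugate of $\rho$ interlace on the unit circle.
\item[(F2)] \cite[Thms.~5.3, 5.8]{BH} If $\HH(\rho)$ is imprimitive, then either $\rho(\omega X)=\rho(X)$ for a root of unity $\omega\ne1$, or one of $\rho,1/\rho$ equals
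\[
\frac{X^N-cd}{(X^k-c)(X^l-d)},\qquad k+l=N,\quad\gcd(k,l)=1 .
\]
\item[(F3)] \cite[Thm.~6.5]{BH} Let $\HH(\rho)$ be primitive, with no finite scalar shift. Its Zariski closure contains $SL_N$ unless, after a scalar shift, the zeros and the poles are each invariant under $X\mapsto1/X$. In that case the closure contains $Sp_N$ if $\rho(0)=1$.
\item[(F4)] \cite{Sasaki,CW,GV} Let $W$ be a list of at least five non-integer rationals with integer sum. Then $W$ is exceptional if and only if, for every $k$ prime to its common denominator, $\sum_{\mu\in W}\{k\mu\}=1$ or $\sum_{\mu\in W}\{-k\mu\}=1$. This is the list of algebraic Lauricella functions $F_D$; see also \cite{Bod,CM}.
\item[(F5)] A proper closed subgroup of $SL_N$ or $Sp_N$, over an algebraically closed field of characteristic zero, has codimension at least $N-1$. This classical bound follows from the list of maximal subgroups in \cite{Dynkin}.
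\end{enumerate}

\begin{lemma}\label{lem:group}
Let $\lambda_1,\lambda_2\notin\Z$ and $N\ge3$. If $W$ is exceptional, a scalar shift of $\HH(\rho)$ is finite. Otherwise the Zariski closure of $\HH(\rho)$ contains $SL_N$ or $Sp_N$.
\end{lemma}

\begin{proof}
Exchanging the indices $1,2$ in Eq.~\eqref{eq:rho} only exchanges $\xi$ and $\eta$. Since $N\ge3$ excludes $n_1=n_2=1$, we may assume $n_1>n_2$. A shift by $e(d)$, $d\in\R$, replaces $(a_1,b_1,a_2,b_2)$ by
\[
(a_1+n_2d,\ b_1-n_2d,\ a_2+n_1d,\ b_2-n_1d)
\]
and leaves $W$ unchanged. Only shifts of this form can make the group finite, or make the zeros invariant under inversion.

\emph{Step 1: a scalar shift is finite if and only if $W$ is exceptional.} Let $I_i\subset\R/\Z$ be the open arc running from $-b_i$ to $a_i$, of length $\{\lambda_i\}$, and let $I_i'$ be the complementary open arc. The function
\[
\phi(x)=\mathbf 1_{I_1}(n_2x)+\mathbf 1_{I_2}(n_1x)
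\]
jumps up where $e(x)$ is a pole of $\rho$ and down where it is a zero, each time by the multiplicity. So the zeros and poles interlace exactly when, outside a finite set, $\phi$ omits the value $2$ or omits the value $0$. Equivalently, the curve $x\mapsto(n_2x,n_1x)$ misses $I_1\times I_2$ or misses $I_1'\times I_2'$.

This curve is the kernel of the map $(x_1,x_2)\mapsto n_1x_1-n_2x_2$ on the torus. That map sends $I_1\times I_2$ onto the image modulo $1$ of the open interval with left endpoint $-\eta$ and length $n_1\{\lambda_1\}+n_2\{\lambda_2\}$. The interval contains no integer exactly when
\[
\{-\eta\}+n_1\{\lambda_1\}+n_2\{\lambda_2\}\le1 .
\]
Adding $\{-\xi\}$ to the left side rounds it up to an integer, so this condition is $\sum_W\{\mu\}=1$. For $I_1'\times I_2'$ the interval has left endpoint $\xi$ and length $n_1\{-\lambda_1\}+n_2\{-\lambda_2\}$, and the condition is $\sum_W\{-\mu\}=1$.

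If the $a_i,b_i$ are rational, the Galois conjugates of $\rho$ arise by multiplying them by the integers $k$ prime to their common denominator. These $k$ represent all units modulo the common denominator of $W$. By (F1) and (F4), for rational $a_i,b_i$ the group is finite exactly when $W$ is exceptional.

If $W$ is exceptional, shifting so that $a_1=0$ makes all the $a_i,b_i$ rational, so that shift is finite. Conversely, suppose the group is finite after a shift. Since $n_1\ge2$, each of $X^{n_1}-A_2$ and $X^{n_1}-B_2$ has an uncancelled root, so $A_2,B_2$ are roots of unity. Every cancelled root belongs to one of these two factors, so $A_1,B_1$ are roots of unity too. Thus the $a_i,b_i$ are rational, and $W$ is exceptional.

From here on $W$ is not exceptional.

\emph{Step 2: the group is primitive.} Suppose $\rho(\omega X)=\rho(X)$. At infinity $\rho=1+(B_1-A_1)X^{-n_2}+\cdots$, so $\omega^{n_2}=1$. Then $(X^{n_1}-A_2)/(X^{n_1}-B_2)$ is also invariant, so $\omega^{n_1}=1$ and $\omega=1$.

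Now suppose the second alternative of (F2) holds. One of the two sets, zeros or poles, is then a regular $N$-gon. By Eq.~\eqref{eq:rho}, each set lies in the union of a regular $n_1$-gon and a regular $n_2$-gon, and contains at least $n_1-1$ vertices of the former. A regular $j$-gon and a regular $j'$-gon on the unit circle share at most $\gcd(j,j')$ vertices. Hence
\[
N\le\gcd(N,n_1)+\gcd(N,n_2).
\]
The two terms are coprime divisors of $N$. If both were proper, both would equal $N/2$, forcing $N=2$. So $N$ divides $n_1$ or $n_2$, and $n_1\ge N\ge3$. Then $N\ge n_1+n_2-2$ gives $N>n_2$ and $n_1\le N+1$, whence $n_1=N$.

The other set is the union of a $k$-gon and an $l$-gon with $k,l$ prime to $N$. It contains at most two vertices of any regular $N$-gon, so $N-1\le2$ and $N=3$. Its $2$-gon and its $1$-gon then each contain a vertex of one equilateral triangle. After a shift this set is $\{\omega,-\omega,\omega^2\}$, with $\omega$ a primitive cube root of unity, and the first set consists of the roots of $X^3=\omega$. For $\omega=e(\frac13)$ the two sets have arguments $2\pi(\frac13,\frac23,\frac56)$ and $2\pi(\frac19,\frac49,\frac79)$, which interlace. The only other Galois conjugate is the mirror image. By (F1) the shifted group is finite, contradicting Step 1.

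\emph{Step 3: the self-dual case is symplectic.} Suppose that, after a shift, the zeros and the poles are each invariant under inversion. Then
\[
R_1(X^{n_2})R_2(X^{n_1})=1,\qquad R_i(Y)=\frac{(Y-A_i)(Y-B_i^{-1})}{(Y-B_i)(Y-A_i^{-1})},
\]
and so $n_2\deg R_1=n_1\deg R_2$. If both degrees vanish, then $A_i\ne B_i$ forces $A_i=-B_i\in\{1,-1\}$. Hence $\rho(0)=A_1A_2/(B_1B_2)=1$.

Otherwise $n_1$ divides $\deg R_1\in\{1,2\}$, so $(n_1,n_2)=(2,1)$ and $R_1(X)=1/R_2(X^2)$ is even of degree two. This gives $B_1^{-1}=-A_1$ and $R_2(Y)=(Y-B_1^2)/(Y-A_1^2)$. The zero of $R_2$ is $A_2$ or $B_2^{-1}$, so $A_2=B_1^2$ or $B_2=A_1^2$. By Eq.~\eqref{eq:inv}, $\eta$ or $\xi$ is an integer, and $N\le2$. So this case does not occur, and (F3) completes the proof.
\end{proof}

\begin{lemma}\label{lem:tower}
If a homogeneous linear equation of order $N\ge3$ over $\C(e^t)$ has Galois group containing $S=SL_N$ or $S=Sp_N$, then every nonzero solution $g$ has $\ord g\ge N-1$.
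\end{lemma}

\begin{proof}
Suppose $\ord g=k\le N-2$. As in Lemma \ref{lem:closure}, $\C\langle e^t,g\rangle$ embeds in the last field of a $k$-tower $K_0\subset\dots\subset K_m$. Embed the tower in a differentially closed field, whose field of constants $\mathcal C$ is algebraically closed. Replace each $K_j$ by its compositum with $\mathcal C(e^t)$. The steps still have transcendence degree at most $k$.

Let $\mathcal V$ be the $N$-dimensional $\mathcal C$-space of solutions. Each $K_j\langle\mathcal V\rangle/K_j$ is a Picard-Vessiot extension, and its group $G_j\subset GL(\mathcal V)$ has dimension $\trdeg(K_j\langle\mathcal V\rangle/K_j)$ \cite{vdPS}. Consequently
\[
G_j\subset G_{j-1},\qquad\dim G_{j-1}-\dim G_j\le\trdeg(K_j/K_{j-1})\le k .
\]
The Galois group commutes with extension of the constants, so $G_0\supset S(\mathcal C)$. If $G_{j-1}\supset S(\mathcal C)$, then $S(\mathcal C)\cap G_j$ has codimension at most $k<N-1$ in $S(\mathcal C)$, and (F5) gives $G_j\supset S(\mathcal C)$. Thus $G_m\supset S(\mathcal C)$. But $G_m$ fixes $g\in K_m$, while $S(\mathcal C)$ fixes no nonzero vector.
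\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
By Lemma \ref{lem:mellin} we may work with $h$. The case of an integer $\lambda_i$ was settled above, so let $\lambda_1,\lambda_2\notin\Z$. If $W$ is exceptional, then $N\in\{3,4\}$, and by Lemma \ref{lem:group} the solutions of Eq.~\eqref{eq:hyp} are algebraic functions of $e^t$ multiplied by some $e^{\nu t}$. Lemma \ref{lem:cancel} then gives (b).

In case (c), Lemma \ref{lem:cancel} and Eq.~\eqref{eq:upper} give the construction and the upper bound, which settles $N\le2$. For $N\ge3$, Lemmas \ref{lem:cancel}, \ref{lem:group} and \ref{lem:tower} give $\ord h\ge\ord g\ge N-1$, as required.
\end{proof}

\section{The CRPS of Several Special Mixtures}

We now specialize Theorem \ref{thm:main} to the three families treated in \cite{LeDuc}. In this section $f$ is the mixture score and $\beta_ip_i>1/2$. In each family an irrational $p_1/p_2$ gives infinite order. Equal powers give $N\le2$, and hence order $1$.

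\subsection{Mixtures of Singh-Maddala Distributions}

Here $\alpha_1=\alpha_2=1$, so $\lambda_i$ is an integer exactly when $\beta_i$ is.

\begin{corollary}
Let $p_1/p_2=n_1/n_2$ in lowest terms. If $\beta_1$ or $\beta_2$ is an integer, $f$ can be written by quadratures. If neither is and $n_1+n_2\ge7$, then $\ord f\ge n_1+n_2-3$. For every $k\ge1$, the mixture with $\beta_1=\beta_2=\sqrt2$ and $(p_1,p_2)=(k+1,1)$ has finite mean and $\ord f=k$.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:main}(b). In the second, $W$ has at least seven entries, so it is not exceptional, and $N\ge n_1+n_2-2$. In the third, $\xi=k+3$ and $\eta=(k+2)\sqrt2-1$. So $N=k+1$, and $W$ has irrational entries.
\end{proof}

\subsection{Mixtures of Dagum Distributions}

Here $\beta_1=\beta_2=1$, so $\lambda_i$ is an integer exactly when $\alpha_i$ is.

\begin{corollary}
Let $p_1/p_2=n_1/n_2$ in lowest terms. If $\alpha_1$ or $\alpha_2$ is an integer, $f$ can be written by quadratures. If neither is and $n_1+n_2\ge7$, then $\ord f\ge n_1+n_2-3$. For every $k\ge1$, the mixture with $\alpha_1=\alpha_2=\sqrt2$ and $(p_1,p_2)=(2k,2)$ has finite mean and $\ord f=k$.
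\end{corollary}

\begin{proof}
The first two claims follow as before. In the third, $p=2$ and $(n_1,n_2)=(k,1)$. Neither $\xi=(k+1)\sqrt2+\frac12$ nor $\eta=k+\frac12$ is an integer, so $N=k+1$.
\end{proof}

\subsection{Mixtures of Log-Logistic Distributions}

When all four shapes equal $1$, only the two extremes occur, and the formula can be made explicit. Since $D=\CRPS(F_1|0)+\CRPS(F_2|0)-2J$, the cross term $J$ is the only part of Eq.~\eqref{eq:mix} that involves both components.

\begin{corollary}
The score of a log-logistic mixture has finite order if and only if $p_1/p_2$ is rational. In that case $J$ is elementary in the scales. If moreover $1/p\notin\Z$, then with $v=q_1/q_2$,
\begin{equation}\label{eq:ll}
J=\frac{\pi}{1-(-1)^{n_1+n_2}v^{pn_1n_2}}\left(\frac{q_1}{p_1}\sum_{j=0}^{n_1-1}\frac{(-v^{p_2})^j}{\sin\frac{\pi(jp_2+1)}{p_1}}+\frac{q_2}{p_2}\sum_{j=1}^{n_2}\frac{(-v^{p_1})^j}{\sin\frac{\pi(jp_1-1)}{p_2}}\right),
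\end{equation}
where the value at $v=1$ is taken by continuity.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:main}(a) and (b). Parseval's formula, Eq.~\eqref{eq:mt} and the reflection formula give
\[
J=\frac1{2\pi i}\int_{\re z=1/2}\frac{\pi^2\,q_2\,v^z\dd z}{p_1p_2\sin\frac{\pi z}{p_1}\,\sin\frac{\pi(1-z)}{p_2}} .
\]
Translating $z$ by $L=pn_1n_2$ multiplies the integrand by $(-1)^{n_1+n_2}v^L$. So $\big((-1)^{n_1+n_2}v^L-1\big)J$ is the sum of the residues in $\frac12<\re z<\frac12+L$, which is elementary. The poles there are $jp_1$ for $1\le j\le n_2$, and $1+jp_2$ for $0\le j<n_1$. If $1/p\notin\Z$ they are distinct and simple, and their residues give Eq.~\eqref{eq:ll}.
\end{proof}

\section{Validation and Examples}

Eq.~\eqref{eq:ll} can be checked against exact values. For $p_1=p_2=p>1$ it reads
\[
J=\frac{\pi}{p\sin(\pi/p)}\cdot\frac{q_1-q_2v^p}{1-v^p}.
\]
As $q_1,q_2\to q$ this tends to $\frac{p-1}{p^2}\frac{q\pi}{\sin(\pi/p)}$, which is the log-logistic score at $y=0$ in \cite{TMZN,LeDuc}. For $(p_1,p_2)=(4,2)$ and $q_1=q_2=1$ it gives $\pi/4$. This agrees with the classical identity
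\[
\int_0^\infty\frac{\mathrm dx}{(1+x^{p_1})(1+x^2)}=\frac\pi4,
\]
which follows from the substitution $x\mapsto1/x$. The identity also holds for irrational $p_1$. This is consistent with Theorem \ref{thm:main}(a), which concerns formulas valid on an interval of scales and makes no claim about isolated values.

Table \ref{tab} lists the orders given by Theorem \ref{thm:main} for several mixtures. The first two rows combine shapes and powers from the numerical table of \cite{LeDuc}. The next two each change one parameter of the second row. The fifth row is an exceptional case, and the last is the example from the introduction.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\hline
$(\alpha_1,\beta_1,p_1)$ & $(\alpha_2,\beta_2,p_2)$ & $(n_1,n_2)$ & $\xi$ & $\eta$ & Case & Order\\
\hline
$(1/2,\,2,\,2)$ & $(2,\,3/2,\,1)$ & $(2,1)$ & $4$ & $9/2$ & (c) & $1$\\
$(1,\,2,\,3.14)$ & $(1/2,\,2,\,2)$ & $(157,100)$ & $257$ & $464$ & (b) & $1$\\
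$(3/2,\,2,\,3.14)$ & $(1/2,\,2,\,2)$ & $(157,100)$ & $671/2$ & $464$ & (c) & $255$\\
$(1,\,2,\,\pi)$ & $(1/2,\,2,\,2)$ & -- & -- & -- & (a) & $\infty$\\
$(1,\,7/6,\,5)$ & $(1,\,7/6,\,1)$ & $(5,1)$ & $7$ & $6$ & (b) & $1$\\
$(1,\,4/3,\,5)$ & $(1,\,4/3,\,1)$ & $(5,1)$ & $7$ & $7$ & (c) & $3$\\
$(1,\,3/2,\,3)$ & $(1,\,3/2,\,2)$ & $(3,2)$ & $6$ & $13/2$ & (c) & $3$\\
\hline
\end{tabular}
\caption{Exact order of the mixture CRPS. An order above $2$ rules out every formula built by quadratures from ${}_2F_1$ and ${}_3F_2$ with constant parameters.}
\label{tab}
\end{table}

\section{Conclusion}

We have found the exact order, as a function of one scale, of the CRPS of every mixture of two generalized Beta-prime distributions with finite score. The same answer holds for their Cram\'er distance, and for the expected score when the observation has finite mean. Since the CRPS of a larger mixture involves only single scores and pairwise distances, the constructions extend to any number of components. Gauss's equation and quadratures suffice when the components share one power, and quadratures alone suffice when the powers are commensurable and each $\alpha_i+\beta_i$ is an integer. For general parameters, no bound on the order of the hypergeometric functions is possible.

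These bounds concern exact formulas, and they do not cover formulas that apply a differentially transcendental function, such as $\Gamma$, to an argument depending on the scale. Numerical evaluation remains available in all cases through Eq.~\eqref{eq:J}, which expresses the cross term as a Fox $H$-function with an exponentially decaying integrand.

\end{document}
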